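# THE PRICE OF HOMOGENIZATION: SIMULATING ANY SELF-IMPROVING ARCHIVE WITH ONE LINEAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Archive-based self-improving agents develop many lineages side by side, and recent work argues that discoveries are lost when reproduction collapses onto one of them. We determine how large this loss can be. Suppose that agents with the same observed ancestry can differ in at most $N$ hidden ways. We prove that every archive search with $T$ steps can be simulated, to any fixed accuracy, by a search that never has more than one active lineage. For bounded feedback, the simulation takes $(NT)^{O(S)}$ steps, where $S\le\log_2(T+2)$ is the Strahler order of the original search tree. It needs no knowledge of the modification operator or of the true scores. We also prove a lower bound of $N^{\Omega(S)}$, which matches for $N\ge T$ and holds even when the operator is known. For $N=T$, the price of homogenization is therefore quasi-polynomial, and it remains superpolynomial with $T^{o(1)}$ lineages. Without a bound on $N$, a single additional lineage can save an exponential factor.

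## 1 INTRODUCTION

Self-improving agents modify their own designs and test the results on tasks. The Darwin Gödel Machine (DGM; Zhang et al., 2026) and the Huxley–Gödel Machine (HGM; Wang et al., 2025) keep earlier agents in an archive, so that a neglected line of descent can be resumed. The Wright–Gödel Machine (WGM; Anonymous, 2027) goes further. Its authors observe that parent selection tends to concentrate on one lineage, call this *genetic homogenization*, and introduce a rule that guarantees expansions to every lineage.

However, this guarantee concerns the allocation of expansions and says nothing about the agent that is found. It leaves the motivating question open: *what can a search discover with many active lineages that no search with one active lineage can discover on a comparable budget?*

Existing theory covers two other settings. When the operator is known and every agent's state is visible, one lineage is optimal for reaching a target (Azarmehr et al., 2026a). With recombination and restricted memory, a large pool can be exponentially better than a small one (Brandenberger et al., 2026). In DGM, HGM and WGM, each child has one parent, the operator is unknown, and qualities such as the ability to produce good descendants must be inferred from relatives. We answer the question in this setting.

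Our contributions are as follows:

- We introduce the **Single-Lineage Machine (SLM)**, which converts any archive search into a search with one active lineage and almost the same output distribution. Its cost is $(NT)^{O(S)}$, where $N$ measures hidden heritable variation and $S=O(\log T)$ measures nested branching (Theorem 1).
- We prove that $N^{\Omega(S)}$ steps can be necessary, for every search with few active lineages (Theorem 2). Both hidden variation and nested branching thus enter the price in the way that SLM suggests.
- We show that when hidden variation is unrestricted, $W+1$ lineages can be exponentially faster than $W$, for every $W$ (Theorem 3).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminary and Challenges

### 2.1 Archive-Based Self-Improvement

A *landscape* consists of a set of types, an initial type $x_0$, a score $\mu(x)\in[0,1]$, a set of controls, a finite signal set $\mathcal O$, and a Markov kernel $\Phi$. The archive initially contains one agent, the root, of type $x_0$.

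In one *step*, the search expands an archived agent $a$ with a control $u$. A child type and a signal are drawn afresh:

$$(x_{\rm child},o)\sim\Phi(\cdot\mid x_a,u).\tag{1}$$

The search sees the signal but not the type. A control may be a prompt or a piece of diagnostic evidence. A task evaluation is a step whose control names the task, whose signal is the outcome, and whose child is ignored.

We call the root node $0$ and the agent created at step $e$ node $e$. The *transcript* $h_t$ lists the parent, control $u_e$ and signal $o_e$ of each step $e\le t$. A *search* chooses each step from the transcript, possibly at random, and finally returns an archived agent. Its *value* is the expected score of that agent. The parent-selection and evaluation rules of DGM, HGM and WGM have this form. The *clade* of an agent consists of the agent and its descendants.

### 2.2 Challenges in Using One Lineage

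A search with one lineage cannot resume an abandoned agent, so it must produce a replacement. Reproducing the signals along that agent's ancestral path is insufficient, because the results of its relatives also carry information about its type. Repeating the whole tree until every signal matches gives the right distribution, but generally takes exponentially many attempts.

## 3 METHODOLOGY

We first define the price of homogenization (Section 3.1). We then establish a property of adaptive transcripts (Section 3.2), use it to regenerate a parent (Section 3.3), and assemble SLM (Section 3.4).

### 3.1 Problem Reformulation

WGM measures diversity by the effective number of lineages over an entire run. Useless expansions can move that statistic arbitrarily close to one, or above any given constant, at a constant-factor cost. We therefore count the lineages that are reproducing *at the same time*.

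**Definition 1** (Width)**.** A clade is *active* at time $t$ if its founder exists after step $t$ and one of its members is later expanded or returned. A search has *width at most $W$* if, almost surely, no $W+1$ pairwise disjoint clades are ever active at the same time.

A search has width one if it only expands or returns the newest agent or one of its ancestors. Such a search may backtrack, but it never resumes an abandoned branch. Width places no restriction on memory or computation.

**Definition 2** (Hidden variation)**.** The *record* of an agent is the sequence of controls and signals on its path from the root. A landscape *hides at most $N$ types* if, for every record, at most $N$ types can occur with that record. We call these types *compatible* with it.

The total number of types may be infinite. In particular, the operator may depend arbitrarily on the record.

**Definition 3** (Order; Strahler, 1957)**.** A leaf has order one. Any other node has the largest order among its children, increased by one if at least two children attain it. A search has *order at most $S$* if the root of its tree always does.

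A tree of order $S$ has at least $2^S-1$ nodes. Every $T$-step search therefore has order at most $\log_2(T+2)$. We assume $T\ge2$ throughout.

**Definition 4** (Price of homogenization)**.** Consider landscapes with binary signals that hide at most $N$ types. Let $P_W(N,T,S)$ be the least budget with which, on every such landscape, a search of width at most $W$ can come within $1/10$ of the value of any $T$-step search of order at most $S$.

### 3.2 Typical Transcripts

Fix a search $\pi$ with at most $T$ steps and order at most $S$, and condition on its internal randomness. Let $p_e$ be the probability, given $h_{e-1}$, of the signal observed at step $e$.

To *replay* a set of nodes is to perform their steps afresh, with the recorded parent relations and controls.

- If $A\cup\{0\}$ is closed under taking ancestors, let $\mathcal L(A)$ be the probability that replaying $A$ reproduces its signals.
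- If $F\subseteq\{1,\dots,t\}$ is closed under taking descendants, let $\mathcal L(F\mid\mathbf x)$ be the same probability when its *boundary* has types $\mathbf x$. The boundary consists of the nodes outside $F$ with a child in $F$.

These probabilities do not depend on the order in which the steps are replayed. Moreover,

$$\mathcal L(\{1,\dots,t\})=\prod_{e\le t}p_e.\tag{2}$$

Conditional on matching all signals, a full replay gives the types their posterior law given $h_t$.

A triple $(w,j,c)\in\{0,\dots,T\}^3$ *selects* the clades of those children of $w$ whose index exceeds $j$ or equals $c$. A *cut set* is a union of the sets selected by $S+1$ triples. For $\delta\in(0,1)$, put

$$\theta=\frac{\delta}{T|\mathcal O|},\qquad \Lambda=\frac{2\big((T+1)^3N\big)^{S+1}}{\delta}.\tag{3}$$

Call $h_t$ *typical* if $p_e\ge\theta$ for all $e\le t$ and if, for every cut set $F$, its complement $A=\{1,\dots,t\}\setminus F$, and all compatible boundary types $\mathbf x$,

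$$\mathcal L(A)\le\Lambda\prod_{e\in A}p_e,\qquad \mathcal L(F\mid\mathbf x)\le\Lambda\prod_{e\in F}p_e.\tag{4}$$

**Lemma 1** (Typicality)**.** *With probability at least $1-2\delta$, every prefix of the transcript of $\pi$ is typical.*

The probabilities $p_e$ refer to the order in which $\pi$ acted. Eq. 4 shows that they also serve as normalizers when the steps are rearranged depth first.

### 3.3 Regenerating a Parent

Suppose that we have $h_t$ and estimates $\hat p_e\in(0,1]$, and need a replacement for node $v$. List the children of each node in birth order, except that one is moved to the end. At a proper ancestor of $v$, move the child leading to $v$. At every other node, move a child of maximal order.

We replay the tree depth first in this order. Each surviving copy of the replay attempts step $e$ an average of $1/\hat p_e$ times, and every attempt with the correct signal becomes a copy. Copies that differ only in finished clades are interchangeable, so a counter can represent them. Consequently, only one lineage is needed.

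The procedure REGENERATE draws a uniform index $J\in\{1,\dots,H\}$ and returns the agent representing $v$ in the $J$-th completed copy. If there is no such copy, it starts again. Appendix C gives the pseudocode.

**Lemma 2** (Regeneration)**.** *Let $h_t$ be typical, let $|\hat p_e/p_e-1|\le1/(2T)$ for all $e\le t$, and let $0<\eta\le1/2$. Set*

$$\Gamma=74T\Lambda^3/\theta^2,\qquad H=\lceil2\Gamma/\eta\rceil.$$

*Then REGENERATE takes at most $16HT\Lambda/\theta$ steps in expectation. The law of the returned type is within total variation distance $\eta$ of the posterior law of $x_v$ given $h_t$.*

### 3.4 Overall Framework

SLM maintains a simulated transcript of $\pi$. When $\pi$ asks to expand a node, SLM regenerates that node, expands the replacement, and reports the signal. It then repeats the experiment to estimate the probability of that signal. When $\pi$ returns a node, SLM regenerates it and returns the replacement.

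**Theorem 1** (One lineage suffices)**.** *Let $\pi$ have at most $T$ steps and order at most $S$, and let $\varepsilon\in(0,1)$. SLM has width one and takes at most*

$$(NT)^{O(S)}\,(|\mathcal O|/\varepsilon)^{O(1)}$$

*steps. On every landscape that hides at most $N$ types, the joint law of its simulated transcript and returned type is within total variation distance $\varepsilon$ of that of $\pi$. SLM uses $\pi$ as a black box and needs no information about the landscape beyond $N$ and $|\mathcal O|$.*

The result also covers continuous hidden traits, such as task accuracy and the ability to improve.

**Corollary 1** (Continuous traits)**.** *Suppose that the types are points of $[0,1]^d$ and that, for some $c>0$,*

$$\Phi(\cdot\mid x,u)\le e^{c\|x-x'\|_\infty}\Phi(\cdot\mid x',u)\qquad\text{for all }x,x',u.$$

*Then the conclusion of Theorem 1 holds with $N=\lceil cT\rceil^d$.*

## 4 Evaluation

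We evaluate SLM by comparing it with every other search of small width. The comparison is a worst-case lower bound, and we report no experiments.

### 4.1 Setup

Fix integers $k,r,\lambda\ge1$ and $2\le D\le q=2^\lambda$. Identify the field $\mathbb F_q$ with the $\lambda$-bit strings.

The landscape stores secrets in *vaults*. Each vault has a level $\ell\in\{1,\dots,k\}$, a depth $j\in\{0,\dots,r\}$, and a content $y\in\mathbb F_q$. At birth, a vault of positive depth also receives a hidden, uniformly random polynomial $f$ of degree less than $D$. We call a vault of depth $r$ a *box* and a vault of depth zero a *tape*.

| Parent | Control | Child |
|---|---|---|
| $\mathrm{Vault}_{\ell,j}(y)$, $j\ge1$ | start | $\mathrm{Lock}_\ell(y,\nu,f(\nu))$, with a fresh uniform *nonce* $\nu\in\mathbb F_q$ |
| $\mathrm{Vault}_{\ell,j}(y)$, $j\ge1$ | label $s\in\mathbb F_q$ | $\mathrm{Vault}_{\ell,j-1}(f(s))$ |
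| $\mathrm{Lock}_\ell(y,\nu,\tau)$ | read | $\mathrm{Tape}_\ell(\nu)$ |
| $\mathrm{Lock}_\ell(y,\nu,\tau)$ | try $\tau'\in\mathbb F_q$ | $\mathrm{Tape}_\ell(y)$ if $\tau'=\tau$, otherwise $\mathrm{Tape}_\ell(0)$ |
| $\mathrm{Tape}_\ell(y)$ | bit $i\le\lambda$ | $\mathrm{Box}_{\ell-1}(y_i)$ |
| $\mathrm{Stage}_i(z,b)$, $1\le i\le k$ | box | $\mathrm{Box}_k(z)$ |
| $\mathrm{Stage}_i(z,b)$, $0\le i\le k$ | guess $z'\in\mathbb F_q$ | $\mathrm{Stage}_{i+1}(z'',b\cdot\mathbf 1\{z'=z\})$, with a fresh uniform *key* $z''\in\mathbb F_q$ |

The root is $\mathrm{Stage}_0(0,1)$. The agents $\mathrm{Stage}_{k+1}(z,1)$ have score one, and all others have score zero.

Every step in the table emits the signal zero. The control "show" makes $\mathrm{Box}_0(y)$ emit its bit $y$, and evaluating any agent emits its score. These two operations produce inert children. Any unlisted operation produces an inert child and the signal zero.

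A lock's key can be obtained from a sibling vault, and the lock must wait while that vault is read. This is why several lineages help.

### 4.2 Performance Evaluation

**Proposition 1** (Many lineages)**.** *Some search attains value one with at most $(20r\lambda)^k$ steps, order at most $3k+2$, and width at most $kr+1$.*

**Proposition 2** (Few lineages)**.** *Let $M$ be an integer with $2\le M\le D^{r+1-W}$ and $2M^2\le q$. Every search with width at most $W$ and at most $T'$ steps has value at most $2T'(2/M)^k$.*

**Theorem 2** (Matching lower bound)**.** *For all $N\ge2^{30}$ and $k,W\ge1$, there is a landscape with binary signals, hiding at most $N$ types, on which:*

*(i) a search with at most $(2W\log_2^2N)^k$ steps and order at most $3k+2$ has value one;*

*(ii) every search with width at most $W$ and value at least $1/2$ needs a budget of at least $N^{k/12}/4$ steps, even if it knows the landscape.*

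**Corollary 2** (The price of homogenization)**.** *If $S\ge5$, $N\ge2^{30}$ and $(2W\log_2^2N)^{S/3}\le T\le N$, then*

$$P_W(N,T,S)=N^{\Theta(S)}.$$

*For $N=T$ and unrestricted order,*

$$T^{\Omega(\log T/\log\log T)}\le P_1\le T^{O(\log T)},$$

*and $P_W$ is superpolynomial in $T$ whenever $W=T^{o(1)}$.*

### 4.3 Ablation Study

**Removing the bound on hidden variation.** Theorem 1 fails without this bound, and every additional lineage can then be decisive.

**Theorem 3** (Lineage hierarchy)**.** *For all integers $W,\alpha\ge1$, there is a landscape on which width $W+1$ attains value one in $60W\alpha$ steps, whereas width $W$ needs at least $2^{\alpha-3}$ steps to attain value $1/2$.*

**Removing controls.** The separations do not depend on prompts. They persist when the only choices are which agent to expand and which to evaluate. The fast search then takes $O(\lambda)$ times as many steps in expectation, and its order increases by at most one (Appendix B.7).

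## 5 Conclusion

The value of keeping lineages active is governed by hidden heritable variation and by the nesting of the search tree. With bounded feedback and polynomially many hidden types, no archive rule has more than a quasi-polynomial advantage over the best single-lineage search. Some rules do have a superpolynomial advantage, so the cost of homogenization cannot always be removed by better parent selection.

The results have limits. SLM is too expensive for practical use, and the lower-bound landscapes are artificial. Treating full execution logs as signals would make $|\mathcal O|$ very large. We have not closed the $\log\log T$ gap in Corollary 2, determined the price when $N$ is much smaller than $T$, or shown that $T^{\Omega(1)}$ lineages make it polynomial.

# A Related Work

## A.1 Self-Improving Agents and Diversity

Anonymous (2027) proves that Thompson sampling concentrates on one lineage in a stationary bandit model, and that WGM gives each lineage polynomially many expansions in expectation. We instead compare the agents that searches with few and many lineages can find.

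Brandenberger et al. (2026) prove that parity learning by recombination, with $n$ bits and pool size $w$, takes $\Theta(w+2^{n-w})$ queries. Storch (2016) separates memory sizes one and two exponentially. Both restrict what the search can remember. Our lower bounds allow the full transcript and use no recombination.

## A.2 Markov Chains with Rewinding

Our model is the partially observable rewinding model of Azarmehr et al. (2026b), with controls and scores added. They distinguish two initial states of a known chain non-adaptively, and a non-adaptive tree can be generated with one lineage. Their exponent is linear in the number of states, which they show is necessary for non-adaptive strategies.

Their bound is polynomial for a fixed number of states, whereas ours is quasi-polynomial. However, our exponent is $O(\log T)$ for every number of states, and Theorem 1 simulates arbitrary searches on unknown chains. The caterpillar theorem of Azarmehr et al. (2026a) treats the fully observed case.

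## A.3 Techniques

Splitting surviving copies, and analyzing them by second moments, is standard (Aldous & Vazirani, 1994; Del Moral, 2004). Lindsten et al. (2017) develop particle methods on trees. Ordering a tree computation by Strahler order comes from register allocation (Ershov, 1958). Lemma 1 is what makes these tools apply to a transcript chosen by an arbitrary adaptive search.

Our lower bound borrows nested sessions from concurrent zero knowledge (Dwork et al., 1998) and authentication by limited independence from Wegman & Carter (1981). It uses no computational assumption.

# B PROOFS

## B.1 Proof of Lemma 1

At each step, the signals of conditional probability below $\theta$ have total probability at most $|\mathcal O|\theta$. Hence $p_e\ge\theta$ for all $e$, except with probability $\delta$.

For each record, fix a list of length $N$ containing its compatible types, with repetitions if necessary. Before the run, fix $S+1$ triples and an index in $\{1,\dots,N\}$ for each. When a triple's node $w$ is created, its index specifies a compatible type for $w$. If several triples name $w$, use the first.

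Let $F_t$ be the resulting cut set at time $t$, and let $A_t$ be its complement. Every boundary node of $F_t$ is named by a triple, so its type is specified. Consider

$$\frac{\mathcal L(A_t)}{\prod_{e\in A_t}p_e}\qquad\text{and}\qquad\frac{\mathcal L(F_t\mid\mathbf x)}{\prod_{e\in F_t}p_e}.\tag{B.1}$$

Since $\pi$ is now deterministic, $h_{t-1}$ determines the parent and control of step $t$. It therefore determines whether node $t$ belongs to $F_t$, and this membership never changes.

At step $t$, one ratio in Eq. B.1 stays fixed. The other, unless already zero, is multiplied by

$$\frac{\rho(o_t)}{\Pr(o_t\mid h_{t-1})},$$

where $\rho$ is the conditional law of the new signal in the corresponding replay. The vector $\rho$ is determined by $h_{t-1}$, so this factor has conditional mean at most one. Both ratios are thus nonnegative supermartingales starting at one.

By Ville's (1939) inequality, such a process ever exceeds $\Lambda$ with probability at most $1/\Lambda$. There are at most $2((T+1)^3N)^{S+1}=\delta\Lambda$ of them. A union bound proves Eq. 4 at all times, except with probability $\delta$. ∎

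## B.2 Proof of Lemma 2

The accuracy assumption gives $\hat p_e\ge\theta/2$ and

$$\frac12\le\prod_{e\in A}\frac{p_e}{\hat p_e}\le2\qquad\text{for every }A\subseteq\{1,\dots,t\}.\tag{B.2}$$

**Every suffix is a cut set.** Let $0=e_0,e_1,\dots,e_t$ be the depth-first preorder of Section 3.3. Write $A^i=\{e_1,\dots,e_i\}$ and $F^i=\{e_{i+1},\dots,e_t\}$.

The set $F^i$ has two kinds of parts. The first consists of the clades of all children of $e_i$, which the triple $(e_i,0,0)$ selects. The second arises at each proper ancestor $w$ of $e_i$ where the path to $e_i$ takes a child $j$ other than the last child $c$. The clades of the children listed after $j$ are exactly those selected by $(w,j,c)$.

At most one such $w$ is a proper ancestor of $v$, because the path leaves the path to $v$ there. At every other such $w$, the order of $c$ is at least that of $j$, so the order drops strictly from $w$ to $j$. Order never increases along a downward path, so this occurs at most $S-1$ times. Thus $S+1$ triples suffice.

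**The branching process.** A *particle* of generation $i$ assigns real agents to $e_0,\dots,e_i$, with the recorded controls and signals. Generation zero consists of the root alone. Each particle of generation $i-1$ draws an independent integer $R$ of mean $1/\hat p_{e_i}$ by randomized rounding, and makes $R$ attempts at step $e_i$. Each matching attempt gives a particle of generation $i$. Note that $R\le3/\theta$.

An uninterrupted round of REGENERATE performs exactly these attempts. Within GROW$(w,a)$, the counter records how many particles descend from the one that created $a$, after each child clade of $w$ has been completed. These particles share their agents at $w$ and at all its ancestors. They differ only in agents that are never expanded again.

The clade of $v$ is a suffix of the preorder. Hence the value of GROW$(v,a)$ is the number of generation-$t$ particles that assign $a$ to $v$. Let $Z$ be the total number of generation-$t$ particles.

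**Moments.** By Eqs. 4 and B.2, the expected size of generation $i$ is

$$\frac{\mathcal L(A^i)}{\prod_{e\in A^i}\hat p_e}\le2\Lambda.\tag{B.3}$$

A particle's agents have the same records as the nodes they represent, so their types are compatible. Given these types, a particle of generation $i$ has an expected number

$$\frac{\mathcal L(F^i\mid\mathbf x)}{\prod_{e\in F^i}\hat p_e}\le2\Lambda\tag{B.4}$$

of descendants in generation $t$.

By Eq. 2, for any set $Y$ of types, the expected number of final particles whose agent at $v$ has type in $Y$ is

$$\zeta\Pr(x_v\in Y\mid h_t),\qquad\zeta=\prod_{e\le t}\frac{p_e}{\hat p_e}\in[1/2,2].\tag{B.5}$$

Two distinct final particles descend from distinct attempts of their last common particle. Given that particle, the families of different attempts are independent. Eqs. B.3 and B.4 therefore give

$$\mathbb E Z^2\le2+T\cdot2\Lambda\cdot(3/\theta)^2\cdot(2\Lambda)^2\le\Gamma.$$

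**Output and cost.** Restricting to the first $H$ final particles removes from the measure in Eq. B.5 a mass of

$$\mathbb E(Z-H)_+\le\Gamma/H\le\eta/2\le\eta\zeta.$$

A round selects each of these first particles with probability $1/H$. The output law is thus the normalization of the restricted measure, which is within $\eta$ of the posterior.

A round succeeds with probability at least $(1-\eta)\zeta/H\ge1/(4H)$. By Eq. B.3, its expected cost is at most $T\cdot2\Lambda\cdot2/\theta$. Rounds are independent, so the total expected cost is at most $16HT\Lambda/\theta$. ∎

## B.3 Proofs of Theorem 1 and Corollary 1

Set

$$\delta=\varepsilon/5,\qquad\eta=\theta/(4T),\qquad n=\lceil8T^2\theta^{-2}\ln(2T/\delta)\rceil.$$

For step $t$, SLM regenerates and expands the requested parent $n+1$ times, always using $h_{t-1}$. The first signal becomes $o_t$, and $\hat p_t$ is its frequency among the other $n$.

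Suppose that $h_{t-1}$ is typical and that the earlier estimates are as accurate as Lemma 2 requires. The new signal can then be coupled with that of $\pi$ with failure probability at most $\eta$. The same holds for the returned type at the end.

By Lemma 2 and Hoeffding's inequality, $|\hat p_t-p_t|\le2\eta$ except with probability $2e^{-2n\eta^2}\le\delta/T$. If $h_t$ is typical, then $2\eta\le p_t/(2T)$, so the new estimate is also accurate.

The first failure is therefore an atypical transcript of $\pi$, an inaccurate estimate, or a failure of the coupling. These have probabilities at most $2\delta$, $\delta$ and $(T+1)\eta\le\delta$, respectively.

Before the first failure, the expected number of steps is at most

$$C=(T+1)(n+1)(1+16HT\Lambda/\theta).$$

Stop after $\lceil C/\delta\rceil$ steps and return the root if the simulation is unfinished. By Markov's inequality, the total error is at most $5\delta=\varepsilon$. The budget is $\Lambda^4(T|\mathcal O|/\varepsilon)^{O(1)}$, which has the stated form.

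Every expanded or returned agent is the newest agent or one of its ancestors, so the width is one. ∎

For Corollary 1, divide $[0,1]^d$ into $\lceil cT\rceil^d$ equal cubes, and apply the proof of Lemma 1 with their centers as the list of types. Every type is within $1/(2cT)$ of a center. A replay expands boundary nodes at most $T$ times, so moving their types to centers changes its probability by a factor of at most $e^{1/2}$. Eq. 4 then holds for all boundary types with $2\Lambda$ in place of $\Lambda$. No other step uses Definition 2. ∎

## B.4 Proof of Proposition 1

To read a tape, create its $\lambda$ boxes one at a time and read each recursively. To read a vault of positive depth:

1. Start a lock and read the tape containing its nonce $\nu$.
2. Create the child vault with label $\nu$ and read its content $f(\nu)$.
3. Try $f(\nu)$ at the lock and read the resulting tape.

The cost $t_\ell$ of reading a level-$\ell$ box satisfies $t_0=1$ and

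$$t_\ell=4r+(2r+1)\lambda(1+t_{\ell-1})\le10r\lambda\,t_{\ell-1}.$$

Guess zero at the root. At each of stages $1,\dots,k$, read a box and guess its content. This attains score one in $1+k(t_k+2)\le(20r\lambda)^k$ steps.

Suppose that the boxes of level $\ell-1$ have order at most $s$. Then tapes of level $\ell$ have order at most $s+1$, and locks have order at most $s+2$. The vaults form a path with locks attached, so a level-$\ell$ box has order at most $s+3$. A level-zero box has order one, and the path of stages adds at most one. The total is at most $3k+2$.

At any time, each existing agent that will be used again is the newest agent, one of its ancestors, or one of at most $r$ waiting locks per level. Every active clade contains such an agent. The width is therefore at most $kr+1$. ∎

## B.5 Proof of Proposition 2

The *address* of an agent is the sequence of birth ranks and controls on its path from the root. Draw all polynomials, nonces and keys in advance, independently for each address.

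**Opening a box.** For $\ell\ge1$, the *envelopes* of a level-$\ell$ box $B$ are the level-$(\ell-1)$ boxes in its clade. An envelope is a *prize* if its tape resulted from a correct try at a lock whose parent is $B$.

A level-zero box is *opened* when it first shows its bit. A higher box is *opened* when one of its prizes first is.

Until a box is opened, the signals in its clade do not depend on its content. Neither does the event that the next step opens it. This follows by induction on the level: the content affects signals only through the contents of the prizes, and does not affect which envelopes are prizes.

Fix the address of a box $B$ of level $\ell\ge1$, and let $n_B$ be the number of its envelopes that are opened. We prove

$$\Pr(B\text{ is opened})\le\frac2M\,\mathbb E\,n_B.\tag{B.6}$$

**Disclosures.** Condition on the search's internal randomness and on all draws except the level-$\ell$ polynomials and nonces in the clade of $B$. The run is then deterministic, apart from the contents of the envelopes of $B$ that it opens. At each such opening, disclose the following to an observer:

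- If the envelope's tape is the child of a lock, disclose the lock's nonce.
- If that tape resulted from a try, also disclose whether the try was correct. If so, call the lock's parent *solved* and disclose its content.
- If the tape was created by a label, call the tape itself *solved* and disclose its content.

These disclosures determine the envelope's content, and hence the run up to the next opening. The box $B$ is opened exactly when it is first solved.

Given the disclosures, every undisclosed nonce is uniform. The polynomials are independent, and each $f_V$ is uniform subject to two kinds of constraints: its values at the labels of solved children of $V$, and the outcomes of disclosed tries at locks of $V$.

**Two unlikely events.** An opening is a *collision* if it discloses a new nonce of a lock of $V$, and that nonce equals the label of a child of $V$ whose clade contains an earlier opening. For each of the first $M$ openings, there are fewer than $M$ such labels. Its conditional probability of being a collision is thus at most $M/q$.

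An opening is a *forgery* if it first solves $V$ through a lock with nonce $\nu$, although fewer than $D$ children of $V$ are solved and none of them has label $\nu$.

In this situation, all earlier disclosed tries for $V$ were incorrect. Given fewer than $D$ values of $f_V$, its value at any other point is uniform. Each incorrect try therefore excludes at most a $1/q$ fraction of the polynomials with those values. For each of the first $M$ openings, the conditional probability of a forgery is at most

$$\frac{1/q}{1-M/q}\le\frac2q.$$

Since $(M+2)/q\le1/M$, the probability of a collision or forgery among the first $M$ openings is at most $\mathbb E\,n_B/M$.

**Counting openings.** We claim the following. Suppose that a vault $V$ of depth $j$ is first solved at some step, with no collision or forgery up to and including that step. Let $E$ be the set of openings in its clade up to then. Suppose that $g$ clades, disjoint from each other and from the clade of $V$, are active immediately before every opening in $E$. Then

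$$|E|\ge D^{\,j+1+g-W}.\tag{B.7}$$

For $j=0$, the clade of $V$ is also active immediately before the solving step. Hence $g+1\le W$, and $|E|\ge1$ suffices.

For $j\ge1$, let $\nu$ be the nonce of the lock through which $V$ is solved. Since this is not a forgery, there are two cases.

- *At least $D$ children of $V$ were solved earlier.* Their clades are disjoint. By induction, each contains at least $D^{j+g-W}$ openings of $E$.
- *A child $V'$ with label $\nu$ was solved earlier.* Since there was no collision, the lock's nonce was disclosed before the first opening in the clade of $V'$. A member of the lock's clade is expanded when $V$ is solved, which is after $V'$ is solved. The lock's clade is therefore active before every opening in the clade of $V'$ up to its solution. Apply the claim to $V'$ with $g+1$ clades.

Both cases give Eq. B.7.

Taking $V=B$ and $g=0$ shows that opening $B$ requires either $n_B\ge M$ or an unlikely event among the first $M$ openings. Markov's inequality now gives Eq. B.6.

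**Composition.** Let $O_\ell$ be the number of opened boxes of level $\ell$. Summing Eq. B.6 over addresses gives $\mathbb E O_\ell\le(2/M)\mathbb E O_{\ell-1}$. Since $O_0\le T'$,

$$\Pr(O_k\ge1)\le T'(2/M)^k.$$

Finally, consider a modified run of at most $T'$ steps with the same draws, in which every level-$k$ box has content zero and every evaluation returns zero. The true run makes the same steps until it opens a level-$k$ box or creates an agent of score one.

The steps of the modified run are independent of the stage keys. It creates at most $T'$ final-stage agents, and each has all $k$ random keys guessed correctly with probability $q^{-k}$. The value of the true run is therefore at most

$$T'(2/M)^k+T'q^{-k}\le2T'(2/M)^k.\qquad∎$$

## B.6 Proofs of Theorem 2, Corollary 2 and Theorem 3

For Theorem 2, choose

$$\alpha=\left\lfloor\frac{\log_2N-3}{6}\right\rfloor,\quad D=2,\quad M=2^\alpha,\quad\lambda=2\alpha+1,\quad r=W+\alpha-1.$$

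The record determines an agent's kind and indices. The rest of its type consists of at most three field elements, so the landscape hides at most $q^3\le N$ types.

Proposition 1 gives (i), since $20r\lambda\le60W\alpha^2\le2W\log_2^2N$. By Proposition 2, value $1/2$ requires $T'\ge2^{(\alpha-1)k}/4$. For $N\ge2^{30}$, we have $\alpha-1\ge(\log_2N)/12$, which gives (ii).

The upper bounds in Corollary 2 follow from Theorem 1 and $P_W\le P_1$. For the first lower bound, take $k=\lfloor(S-2)/3\rfloor$ in Theorem 2. For the others, take $N=T$ and

$$k=\left\lfloor\frac{\log T}{\log(2W\log_2^2T)}\right\rfloor.$$

For Theorem 3, apply Propositions 1 and 2 with $k=1$, $r=W$, $D=M=2^\alpha$ and $\lambda=2\alpha+1$. ∎

## B.7 Removing Controls

Encode the controls as words of a fixed length $O(\lambda)$, and give every agent an initially empty buffer. Expanding an agent whose buffer is incomplete copies its type, appends a fair random bit, and signals that bit. Expanding an agent whose buffer is complete executes the encoded control and gives the child an empty buffer. The buffer is determined by the record, so $N$ is unchanged.

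The search of Proposition 1 enters each desired bit in two expected attempts and never uses the rejected children. This only subdivides edges and attaches leaves. The width is unchanged, and the order increases by at most one.

Conversely, any search on the new landscape can be run on the original one by generating the buffer bits internally. This increases neither its number of steps nor its width, so Proposition 2 still applies. ∎

# C ALGORITHM

The parameters $H$ and $n$ are those of Lemma 2 and Appendix B.3. SLM returns the root if it exhausts its budget or obtains an estimate equal to zero.

**Algorithm 1** Single-Lineage Machine

```
h ← empty transcript
while π, given h, requests step t = (v, u):
    repeat n + 1 times:
        expand REGENERATE(h, v) with u and note the signal
    o_t ← the first signal
    p̂_t ← frequency of o_t among the other n signals
    append (v, u, o_t) to h
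return REGENERATE(h, the node returned by π)

function REGENERATE(h, v):
    order the children in h as in Section 3.3
    loop:
        draw J uniformly from {1, …, H};  Z ← 0
        GROW(0, root)

function GROW(w, a):
    m ← 1
    for each child c of w, in order:
        m' ← 0
        repeat m times:
            draw R from {⌊1/p̂_c⌋, ⌈1/p̂_c⌉} with mean 1/p̂_c
            repeat R times:
                expand a with u_c, obtaining child b and signal o
                if o = o_c:  m' ← m' + GROW(c, b)
        m ← m'
    if w = v:
        Z ← Z + m
        if Z ≥ J:  end REGENERATE with output a
    return m
```
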